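# Element-Connectivity Network Design with Near-Optimal Degrees at All Vertices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lau, Naor, Salavatipour and Singh gave a $(2,2B_v+3)$-approximation for the element-connectivity SURVIVABLE NETWORK DESIGN problem when only terminals have degree bounds $B_v$. We allow a bound on every vertex and bring the coefficient of $B_v$ arbitrarily close to one, at the price of a larger cost ratio and an additive term depending on the maximum requirement $k$.

For every $0<\varepsilon\le1$, we find in polynomial time a network of cost at most $2+2/\varepsilon$ times the optimum, with degrees at most $(1+\varepsilon)B_v+O(k^22^k)$. If costs are ignored, the degrees are at most $B_v+O(k^22^k)$. At cost ratio 4 we obtain degrees $2B_v+O(k)$. The smallest coefficient previously published for this problem was 2, with additive term $O(k^2)$ and no cost guarantee.

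The ratio $2+2/\varepsilon$ is optimal relative to the standard linear program. Moreover, unless P = NP, no coefficient below 2 can be combined with a constant additive term.

## 1. INTRODUCTION

A survivable network must keep its terminals connected when links or intermediate switches fail. Element-connectivity models this requirement. We are given an undirected multigraph $G=(V,E)$ with nonnegative edge costs, a set $T\subseteq V$ of terminals, and integer requirements $r_{uv}$ for $u,v\in T$. A subgraph is *feasible* if each pair $u,v$ is joined by $r_{uv}$ paths that share neither edges nor non-terminals. Edge-connectivity is the case $T=V$. Throughout, $k=\max r_{uv}\ge1$.

In the degree bounded problem, some vertices $v$ have bounds $B_v$, and we seek a cheapest feasible subgraph that respects them. An $(\alpha,g(B_v))$-approximation returns a feasible subgraph of cost at most $\alpha$ times the optimum in which each bounded vertex has degree at most $g(B_v)$. We write $\alpha=\infty$ when there is no cost guarantee.

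The main theorem of Lau, Naor, Salavatipour and Singh [9] is a $(2,2B_v+3)$-approximation, provided that all bounded vertices are terminals. Switches, however, also have a limited number of ports. We study how closely the bounds can be met when any vertex may have one.

### 1.1 Previous Work

Without degree bounds, ratio 2 is due to Jain [8] for edge-connectivity, and to Fleischer, Jain and Williamson [4] for element-connectivity (see also [2]).

For edge-connectivity at cost ratio 2, the degree guarantee of [9] was followed by $B_v+6k+3$ (Lau and Singh [10]), $2B_v+2$ (Louis and Vishnoi [12]), and $\min\{B_v+3k,2B_v+2\}$ (Lau and Zhou [11]). The extension to element-connectivity noted in [10] again allows bounds only on terminals.

The known guarantees are much weaker when non-terminals have bounds:

| Source | Cost ratio | Degree |
|---|---|---|
| Nutov [14] | $O(\log k)$ | $O(2^k)B_v$ |
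| Fukunaga, Nutov and Ravi [5] | $4$ | $4B_v+O(k)$ |
| Fukunaga, Nutov and Ravi [5] | $\infty$ | $2B_v+O(k^2)$ |
| Ene and Vakilian [3] | $3$ | $6B_v+5$ |

### 1.2 New results

All our results concern element-connectivity with bounds on arbitrary vertices. Hidden constants are absolute, and running times are polynomial even when $k$ is part of the input.

**THEOREM 1.1.** *For every rational $0<\varepsilon\le1$ there is a polynomial time*
$$\bigl(2+2/\varepsilon,\ (1+\varepsilon)B_v+O(k^22^k)\bigr)$$
*approximation algorithm. There is also a polynomial time $(\infty,B_v+O(k^22^k))$-approximation algorithm.*

For bounded requirements, the smallest possible maximum degree can therefore be approximated within an additive constant, by trying all uniform bounds. At $\varepsilon=1$ the additive term is much smaller.

**THEOREM 1.2.** *There is a polynomial time $(4,2B_v+O(k))$-approximation algorithm in which every bounded terminal has degree at most $2B_v+O(1)$.*

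This single algorithm improves both guarantees of [5] in the table. Our cost ratios are measured against the standard relaxation (LP) of Section 2.1, and in that sense they cannot be lowered.

**THEOREM 1.3.** *Let $\alpha\ge2$ and $\lambda\ge1$ satisfy $2/\alpha+1/\lambda>1$, and let $g$ be any function. There is an instance with a feasible (LP) in which every feasible subgraph with degrees at most $\lambda B_v+g(k)$ costs more than $\alpha$ times the value of (LP).*

The pair $\alpha=2+2/\varepsilon$, $\lambda=1+\varepsilon$ satisfies $2/\alpha+1/\lambda=1$. The theorem also shows that rounding (LP) cannot retain the cost ratio 2 of [9] with a constant degree factor once non-terminals have bounds.

For $\varepsilon<1$, the additive term in Theorem 1.1 cannot be replaced by a constant.

**THEOREM 1.4.** *Unless P = NP, there are no constants $\delta>0$ and $C$ for which a polynomial time $(\infty,(2-\delta)B_v+C)$-approximation exists for unrestricted $k$.*

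Our results do not replace [9] when only terminals have bounds. The guarantee of [3] remains preferable when $k$ is large compared with the bounds.

### 1.3 Techniques and Overview

We use the iterative relaxation method of [9]. As in [10], an edge at a constrained vertex needs a larger value to be selected than other edges do. The resulting trade-off resembles the one found for directed edge-connectivity by Bansal, Khandekar and Nagarajan [1].

An extreme point is described by a tree of tight constraints. A non-terminal can lie on the boundary of many of these constraints, so its edges need not help to pay for its degree constraint. Following an idea of [5], we bound the degrees of constrained vertices in terms of $k$ and the number of leaves of the tree.

The main new step is to bound the number of leaves. We first use the fractional tokens of Nagarajan, Ravi and Singh [13] to show that few nodes receive more than one token. We then give the edges weights, using Gomory's mixed-integer function (see [6]), and follow these weights up the tree. Each leaf supplies a unit of weight. Below the nodes containing constrained vertices, a node with one token can lose weight only where the boundary gains a constrained vertex, and at least half of the affected weight survives. Boundaries have fewer than $k$ vertices, which accounts for the factor $2^k$.

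## 2. ELEMENT-CONNECTIVITY WITH DEGREE BOUNDS ON ALL VERTICES

### 2.1 The Relaxation and the Algorithm

A *biset* $S$ consists of an *inner part* $I(S)\subseteq V$ and a disjoint *boundary* $\Gamma(S)\subseteq V\setminus T$. Put $S^+=I(S)\cup\Gamma(S)$. An edge *covers* $S$ if it joins $I(S)$ to $V\setminus S^+$. Let $R(S)$ be the largest requirement between a terminal in $I(S)$ and one outside it, or zero if there is no such pair.

The algorithm maintains a set $F$ of selected edges, a set $E$ of undecided edges, and a set $W$ of vertices whose bounds are still enforced. Write $\delta(S)$ and $\delta_F(S)$ for the edges of $E$ and $F$ that cover $S$, and put
$$f_F(S)=R(S)-|\Gamma(S)|-|\delta_F(S)|.$$
By Menger's theorem, $F$ is feasible exactly when $f_F\le0$.

Fix a rational $\varepsilon\in[0,1]$ and set
$$\gamma=\frac1{1+\varepsilon}\ge\frac12,\qquad \theta=\frac{1-\gamma}{2}\le\frac14 .$$
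The residual relaxation is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&x(\delta(S))\ge f_F(S)&&\text{for all bisets }S,\\
&x(\delta(v))\le B_v-\gamma\deg_F(v)&&\text{for all }v\in W,\\
&0\le x_e\le1&&\text{for all }e\in E.
\end{aligned}
$$
We call the initial relaxation (LP) and denote its value by $z_{LP}$. Maximum flow computations separate the constraints, so an optimal extreme point can be found in polynomial time.

Let $K=1$ if $\varepsilon=1$, and $K=k2^k$ otherwise. For a sufficiently large absolute constant $c_0$, put $\Delta_v=c_0K$ for terminals and $\Delta_v=c_0kK$ for non-terminals. Theorems 1.1 and 1.2 follow from the next statement.

**THEOREM 2.1.** *If (LP) is feasible, the algorithm in Figure 1 returns in polynomial time a feasible $F$ with $\deg_F(v)\le(1+\varepsilon)B_v+\Delta_v$ for every bounded vertex $v$. If $\varepsilon>0$, then $c(F)\le(2+2/\varepsilon)z_{LP}$.*

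> 1. Let $F=\emptyset$, and let $W$ be the set of bounded vertices.
> 2. While $E\ne\emptyset$, compute an optimal extreme point $x$ of the residual relaxation and perform one applicable step:
>    - (a) Delete from $E$ an edge with $x_e=0$.
>    - (b) Move from $E$ to $F$ an edge with $x_e\ge\gamma$.
>    - (c) Move from $E$ to $F$ an edge with $x_e\ge\theta$ and no endpoint in $W$.
>    - (d) Remove from $W$ a vertex with $\deg_E(v)\le\Delta_v$.
> 3. Return $F$.

**Figure 1: Rounding with two thresholds.**

A family of bisets is *strongly laminar* if any two members $S,S'$ are either nested (both their inner parts and their sets $S^+$ are nested, in the same direction) or satisfy $I(S)\cap S'^+=I(S')\cap S^+=\emptyset$. We use the standard uncrossing lemma for this relaxation; see [4] and [5, Lemma 4.2].

**LEMMA 2.2.** *If $x$ is an extreme point with $0<x_e<1$ for all $e\in E$, there is a strongly laminar family $\mathcal L$ such that:*

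*(i) $x(\delta(S))=f_F(S)\ge1$ for every $S\in\mathcal L$;*

*(ii) the incidence vectors of $\delta(S)$, $S\in\mathcal L$, are linearly independent;*

*(iii) $|E|\le|\mathcal L|+|W|$.*

In particular, members of $\mathcal L$ satisfy $x(\delta(S))\le k$ and $|\Gamma(S)|\le k-1$. Our task is to prove the following.

**LEMMA 2.3.** *In every iteration, one of steps (a)–(d) applies.*

Suppose that none applies. Then
$$0<x_e<\gamma\ \text{ for all }e\in E,\qquad\text{and every edge with }x_e\ge\theta\text{ has an endpoint in }W. \tag{1}$$
Fix a family $\mathcal L$ as in Lemma 2.2. We reach a contradiction in Section 2.4.

### 2.2 The Tree of Tight Bisets

Add to $\mathcal L$ a root $\rho$ with $I(\rho)=V$. Containment makes these bisets the *nodes* of a tree. Let $\ell$ be the number of leaves in $\mathcal L$. The *home* of a vertex $v$ is the smallest node whose inner part contains $v$. A *$W$-home* is the home of a vertex in $W$. Write $\Gamma_W(S)=\Gamma(S)\cap W$.

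We assign ends of edges to nodes in the manner of [2, 4]. For $e=uv$, place the $v$-end of $e$ at the smallest node $S$ such that
$$v\in S^+\quad\text{and}\quad I(S)\cap\{u,v\}\ne\emptyset. \tag{2}$$
By strong laminarity, the nodes satisfying (2) form a chain that is closed upwards.

**LEMMA 2.4.**

*(i) An edge covers $S$ if and only if exactly one of its ends lies in the subtree of $S$.*

*(ii) Suppose the $v$-end of $e$ lies at a node $S$ that is not the home of $v$. Then $v\in\Gamma(S)$, the edge $e$ does not cover $S$, and $v\notin C^+$ for any child $C$ covered by $e$.*

*(iii) If $S$ is not a $W$-home, then $\Gamma_W(C)\subseteq\Gamma_W(S)$ for each child $C$.*

**PROOF.** (i) If $I(S)$ contains neither endpoint of $uv$, then neither end lies in the subtree. If $u\in I(S)$, the $u$-end lies there, and the $v$-end does exactly when $v\in S^+$.

(ii) The home of $v$ satisfies (2), so $v\in I(S)$ would make $S$ that home. Thus $v\in\Gamma(S)$, and $e$ does not cover $S$. A covered child $C$ with $v\in C^+$ would satisfy (2), contrary to minimality.

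(iii) Let $v\in\Gamma_W(C)$. Then $v\in S^+$, and by strong laminarity no child of $S$ has $v$ in its inner part. Since $S$ is not the home of $v$, we have $v\in\Gamma(S)$. ∎

An edge is *internal* if both its ends lie at one node. Any other edge *finishes* at the lowest common ancestor of its ends. For each end strictly below that ancestor, the edge has a *leg* of value $x_e$. The leg *starts* at the node holding the end, and covers all nodes from there up to, but excluding, the node where the edge finishes. Edges with one leg are *straight*, and edges with two legs are *bent*.

A leg is *anchored* if its starting end belongs to a vertex of $W$. By Lemma 2.4(ii), an anchored leg starts at a $W$-home. The legs starting at one node have total value at most $k$, so
$$\text{at most }4k|W|\text{ anchored legs have value at least }1/4. \tag{3}$$
Call a bent edge *large* if $x_e\ge1/4$, and let $H$ be the number of large edges. By (1), each of them has an anchored leg. Hence $H\le4k|W|$.

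As in [13], every edge distributes one token. An internal edge gives it to its node. Any other edge gives $x_e$ to each node where one of its legs starts. It gives the remainder, $1-x_e$ or $1-2x_e$, to the node where it finishes.

Let $\tau_0(S)$ be the amount received by $S$, and let $n(S)$ count the edges that finish at $S$ or are internal to it. Then
$$x(\delta(S))-\sum_{C\text{ child of }S}x(\delta(C))=\tau_0(S)-n(S), \tag{4}$$
so $\tau_0(S)$ is an integer.

Now let each large edge give one extra token to the node where it finishes, and call the new totals $\tau(S)$. All contributions to $\tau$ are positive. By linear independence, some leg starts or finishes at each $S\in\mathcal L$. Thus $\tau(S)\ge1$, and $\tau(S)\ge2$ if $S$ also has an internal edge. Moreover,
$$\tau(\rho)+\sum_{S\in\mathcal L}(\tau(S)-1)=|E|-|\mathcal L|+H\le|W|+H. \tag{5}$$

We have $\tau(\rho)>0$: an edge covering a child of $\rho$ finishes at $\rho$, and if there is no child, all edges are internal to $\rho$. If $W$ were empty, then $H=0$ and (5) would fail. So $W\ne\emptyset$.

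### 2.3 Counting the Leaves

Define a function $w$ of period one by $w(0)=0$ and
$$w(t)=\min\{t/\varepsilon,\ 1-t\}\qquad(0<t<1),$$
reading this as $1-t$ when $\varepsilon=0$. For $\varepsilon>0$, the two pieces meet at $t=1-\gamma=2\theta$.

The function is subadditive. Indeed, $w(t)$ is the minimum of $p/\varepsilon+q$ over $p,q\ge0$ with $p-q\equiv t\pmod1$, where the variable $p$ is omitted if $\varepsilon=0$.

The *weight* of a leg of $e$ is $w(x_e)$. For a set $P$ of legs, write $x(P)$ for its total value and $w(P)$ for its total weight.

**CLAIM 2.5.** *If $P\ne\emptyset$ and $x(P)$ is an integer, then $w(P)\ge1$.*

**PROOF.** If all values are at most $1-\gamma$, then $\varepsilon>0$ and $w(P)=x(P)/\varepsilon\ge1$. Otherwise some value $t$ lies in $(1-\gamma,\gamma)$, and so does $1-t$. The other values sum to $1-t$ modulo one. Hence $w(P)\ge w(t)+w(1-t)=(1-t)+t=1$. ∎

**LEMMA 2.6.** *For every $\varepsilon\in[0,1]$, we have $\ell=O(k2^k|W|)$.*

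**PROOF.** The *skeleton* consists of the $W$-homes and their ancestors. Anchored legs cover only skeleton nodes. Call the following nodes *special*:

1. the root, the $W$-homes, and skeleton nodes with at least two skeleton children;
2. any other skeleton node $S$ whose unique skeleton child $C$ has $\Gamma_W(C)\ne\Gamma_W(S)$;
3. nodes where an anchored leg of value at least $1/4$ finishes;
4. nodes with $\tau(S)\ge2$.

There are at most $2|W|$ nodes of the first kind. The remaining skeleton nodes form at most $2|W|$ paths. By Lemma 2.4(iii), $\Gamma_W$ only grows along each path, so a path has at most $k-1$ nodes of the second kind. Using (3) and (5) for the last two kinds, we obtain
$$\sum_{S\text{ special}}\tau(S)=O(k|W|). \tag{6}$$

Put $M=2^{k+4}$, and define
$$\mu(S)=\begin{cases}M&\text{if $S$ is in the skeleton},\\ 2^{|\Gamma_W(S)|}&\text{otherwise}.\end{cases}$$
This multiplier never decreases from child to parent. Let $\Psi(S)$ be $\mu(S)$ times the weight of the *unanchored* legs covering $S$, and put
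$$D(S)=\Psi(S)-\sum_{C\text{ child of }S}\Psi(C).$$
The values $D(S)$ sum to $\Psi(\rho)=0$. By Claim 2.5, every leaf outside the skeleton has $D(S)\ge1$.

Let $\kappa(S)$ be the weight of all legs finishing at $S$. A straight edge has weight at most $1-x_e$, and the two legs of a large edge weigh at most $2-2x_e$. These are their contributions to $\tau(S)$. Any other bent edge contributes more than $1/2$, and its legs weigh at most 2. Therefore
$$\kappa(S)\le4\tau(S)\qquad\text{and}\qquad D(S)\ge-4M\tau(S). \tag{7}$$

We claim that $D(S)\ge0$ whenever $S$ is not special. Such a node has $\tau(S)=1$ and no internal edge. No large edge finishes there, and all legs starting there are unanchored. If no edge finishes at $S$, the claim is immediate.

Suppose exactly one edge $e$ finishes at $S$. If $e$ is straight, the starting legs have total value $x_e$, and hence weight at least $w(x_e)$. If $e$ is bent and $x_e<\theta$, they have total value $2x_e$, and hence weight at least $w(2x_e)=2w(x_e)$. In both cases the starting legs replace all the lost weight, so $D(S)\ge0$.

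In the remaining cases, every edge finishing at $S$ has value at least $\theta$. To verify this when two or more edges finish, note that each contributes more than $1-\gamma$ to $\tau(S)=1$. Each therefore contributes less than $\gamma$, which gives $x_e>\theta$. By (1), every finishing edge has an endpoint in $W$.

Call a child $C$ *full* if $\mu(C)=\mu(S)$. Let $P$ consist of the legs that cover $S$ but no full child. These legs are unanchored. We will use the following observation:
$$\text{if no leg covering a full child finishes at }S,\text{ then }w(P)\ge1. \tag{8}$$
Indeed, $\delta(S)$ is then the disjoint union of the edges of $P$ and the sets $\delta(C)$ of the full children. So $x(P)$ is an integer, $P\neq\emptyset$ by linear independence, and Claim 2.5 applies.

*Case 1: $S$ is outside the skeleton.* No finishing leg is anchored. Thus every finishing edge is straight, and its end at $S$ belongs to a vertex of $W$. By Lemma 2.4(ii) and (iii), the child $C$ covered by this edge has $\Gamma_W(C)\subsetneq\Gamma_W(S)$, so it is not full.

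Now (8) gives $w(P)\ge1$. Since all finishing edges are straight, $\kappa(S)\le\tau(S)=1$. Children that are not full have multiplier at most $\mu(S)/2$, and so
$$D(S)\ge\mu(S)w(P)-\frac{\mu(S)}2\bigl(w(P)+\kappa(S)\bigr)\ge0.$$

*Case 2: $S$ is in the skeleton.* Its only full child is its skeleton child $C_0$, and $\Gamma_W(C_0)=\Gamma_W(S)$.

Every leg that covers $C_0$ and finishes at $S$ is anchored. For a straight edge, this holds because its end at $S$ cannot belong to $W$, by Lemma 2.4(ii). For a bent edge, it holds because the other leg covers a node outside the skeleton and so is unanchored.

Since $S$ is not special, such a leg has value below $1/4$, and its edge contributes more than $1/2$ to $\tau(S)$. There is thus at most one such leg. If there is none, (8) gives $w(P)\ge1$. If there is one, its value $a$ lies in $[\theta,1/4)$ and $x(P)\equiv a\pmod1$. Then $w(P)\ge w(a)\ge1/4$, because $1-a>3/4$ and, when $\varepsilon>0$, $a/\varepsilon\ge\gamma/2\ge1/4$.

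In either case, (7) gives $\kappa(S)\le4\le16w(P)$. All unanchored legs covering $C_0$ also cover $S$, and the other children have multiplier at most $2^{k-1}$. Hence
$$D(S)\ge Mw(P)-2^{k-1}\bigl(w(P)+\kappa(S)\bigr)\ge(M-17\cdot2^{k-1})w(P)\ge0.$$

This proves the claim. At most $|W|$ leaves belong to the skeleton. Summing $D(S)$ and using (6) and (7) gives
$$\ell\le|W|+4M\sum_{S\text{ special}}\tau(S)=O(k2^k|W|).\qquad∎$$

When $\varepsilon=1$, no multipliers are needed.

**LEMMA 2.7.** *If $\varepsilon=1$, then $\ell\le36|W|$.*

**PROOF.** All values are below $1/2$. Thus all contributions to $\tau_0$ are positive, and $\tau_0(S)\ge1$ on $\mathcal L$. Since $\sum_S\tau_0(S)=|E|\le|\mathcal L|+|W|$, the sum of $\tau_0$ over the $W$-homes is at most $2|W|$. Each large edge contributes at least $1/4$ to that sum, so $H\le8|W|$.

Every finishing edge contributes more than $1/2$ to $\tau$, and a large one contributes more than 1. If $S\in\mathcal L$ has $\tau(S)=1$, it follows that $\tau_0(S)=1$ and $n(S)\le1$. The left side of (4) is then nonnegative.

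At any node, each finishing edge lowers the left side of (4) by less than 1, so that side is at least $-2\tau(S)$. At a leaf it is at least 1. Its sum over all nodes is zero, and therefore (5) gives
$$\ell\le2\tau(\rho)+\sum_{S\in\mathcal L:\,\tau(S)\ge2}2\tau(S)\le4(|W|+H)\le36|W|.\qquad∎$$

### 2.4 Finding a Vertex of Small Degree

**LEMMA 2.8.** *We have*
$$\sum_{v\in W\cap T}\deg_E(v)=O(|W|+\ell),\qquad \sum_{v\in W\setminus T}\deg_E(v)=O\bigl(k(|W|+\ell)\bigr).$$

**PROOF.** Let $d(S)$ be the number of ends at $S$. Suppose $S\in\mathcal L$ has at most one child. No bent edge finishes at $S$, so by linear independence it holds an end of a non-internal edge. It holds at least two such ends, since otherwise the integer in (4) would equal $\pm x_e$.

At most $\ell$ nodes have two or more children, and there are $2|E|\le2|\mathcal L|+2|W|$ ends in total. Hence
$$\sum_S\max\{d(S)-2,0\}\le2|W|+2\ell. \tag{9}$$
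Any $j$ nodes therefore hold at most $2j+2|W|+2\ell$ ends. Terminals lie in no boundary, so all their ends are at their homes. This proves the first bound.

Mark the root, the $W$-homes, the leaves, the nodes with several children, and the nodes with an internal edge. A member of $\mathcal L$ with one child and an internal edge has $d(S)\ge4$. By (9), only $O(|W|+\ell)$ nodes are marked. The unmarked nodes form $O(|W|+\ell)$ paths, along each of which $\Gamma_W$ only grows.

Suppose an unmarked node $S$, with child $C$, holds an end of $v\in W$. By Lemma 2.4(ii), the edge does not start at $S$. It is not internal, so it covers $C$, and $v\in\Gamma_W(S)\setminus\Gamma_W(C)$. This happens at no more than $k-1$ nodes of each path. Thus $O(k(|W|+\ell))$ nodes hold all ends of $W$, and (9) gives the second bound. ∎

**Proof of Lemma 2.3:** Lemmas 2.6 and 2.7 give $\ell=O(K|W|)$. Since step (d) does not apply, every $v\in W$ has $\deg_E(v)>\Delta_v$. If $c_0$ is large enough, Lemma 2.8 implies both $|W\cap T|<|W|/2$ and $|W\setminus T|<|W|/2$. This is a contradiction. ∎

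**Proof of Theorem 2.1:** After each step, the restriction of $x$ to the undecided edges is feasible for the new relaxation. For the degree constraints, this holds because an edge selected at a vertex of $W$ has value at least $\gamma$.

By Lemma 2.3, each iteration decreases $|E|+|W|$. The algorithm therefore runs in polynomial time. It ends with $E=\emptyset$ and a feasible relaxation, so $F$ is feasible.

While $v\in W$, we have $\gamma\deg_F(v)\le B_v$. Once $v$ leaves $W$, it gains at most $\Delta_v$ further edges. This proves the degree bound.

Selecting an edge $e$ lowers the value of the relaxation by at least $c_ex_e\ge\theta c_e$, and no step raises it. For $\varepsilon>0$, this gives $c(F)\le z_{LP}/\theta=(2+2/\varepsilon)z_{LP}$. ∎

## 3. LOWER BOUNDS

In both constructions, only non-terminals have degree bounds.

### 3.1 Proof of Theorem 1.3

Choose a rational $y$ with $1-2/\alpha<y<1/\lambda$, and put $a=(1-y)/2<1/\alpha$. Choose $\eta\in(\lambda y,1)$, and then an integer $L\ge1$ with $1-\eta^L>\alpha a$. Finally, choose an integer $N\ge2$ so large that
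$$\lambda(yN+3)+g(2L-1)+1\le\eta N. \tag{10}$$

A *gadget* has two terminals as its poles. A gadget of height zero is an edge of cost 1. A gadget of height $h\ge1$ has terminals $t_0,\dots,t_N$, with poles $t_0$ and $t_N$. Its $i$th *link* is a gadget of height $h-1$ with poles $t_{i-1},t_i$. It also has a non-terminal *hub*, with bound $\lceil yN\rceil+2$, joined to every $t_i$ by an edge of cost zero. We require connectivity $2h-1$ between $t_0$ and each $t_i$ with $0<i<N$.

The instance is one gadget of height $L$, together with $L$ parallel edges of cost zero between its poles. Thus $k=2L-1$.

*A fractional solution.* Give value $a$ to the edges of cost 1. In each gadget, give value $y$ to the edges from the hub to $t_1,\dots,t_{N-1}$. Give value 1 to all other edges. The degree bounds hold.

Call $x(\delta(S))+|\Gamma(S)|$ the *capacity* of $S$. If $S$ separates the poles of a gadget of height $h$, that gadget contributes at least $h+a$ to the capacity. This follows by induction: the path through its hub contributes at least 1, and the poles of some link are separated.

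In this situation the total capacity is at least $2h$, as we see by downward induction. At height $L$, use the parallel edges. At a smaller height, $S$ separates either the poles of the parent gadget or the poles of a second link of that parent.

Now let $S$ separate $t_0$ from $t_i$ in a gadget of height $h$. If it separates the poles, its capacity is at least $2h$. Otherwise it separates the poles of two links, and the path from $t_0$ through the hub to $t_i$ contributes at least $y$. The capacity is then at least $2(h-1+a)+y=2h-1$. Hence (LP) is feasible and $z_{LP}\le aN^L$.

*Integral solutions.* Fix a feasible subgraph with degrees at most $\lambda B_v+g(k)$. Call a gadget *broken* if one of its edges of cost 1 is missing. Within a broken gadget of height $h$, the poles can be disconnected by deleting $h$ hubs, namely those of the nested gadgets containing the missing edge.

Suppose links $i<j$ of a gadget of height $h$ are broken. Then one of $t_i,\dots,t_{j-1}$ must be joined to the hub. Otherwise, deleting $2h-2$ non-terminals would separate $t_i$ from $t_0$. The number of broken links is therefore at most the degree of the hub plus one, which is at most $\eta N$ by (10).

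By induction, at most $(\eta N)^L$ edges of cost 1 are missing. The subgraph costs at least $(1-\eta^L)N^L>\alpha aN^L\ge\alpha z_{LP}$. ∎

### 3.2 Proof of Theorem 1.4

We use a result of Guruswami and Lee [7]. For fixed $Q,q\ge2$, it is NP-hard to distinguish the following cases for a $Qq$-uniform hypergraph:

- **Yes:** some $q$-coloring uses every color at least $Q-1$ times in every hyperedge.
- **No:** every $q$-coloring has a monochromatic hyperedge.

Take $Q=q$. In the Yes case, each color then occurs at most $q^2-(q-1)^2=2q-1$ times in a hyperedge. We may assume there are no isolated vertices.

*Intervals.* For every hypergraph vertex $i$, we construct a line $[0,L_i)$ with successively finer partitions $\mathcal P^i_0,\dots,\mathcal P^i_q$ into intervals. The partition $\mathcal P^i_0$ has one part.

For $j=1,\dots,q$, create a non-terminal of *color* $j$ for every hyperedge $e$ and every tuple $(J_i)_{i\in e}$ with $J_i\in\mathcal P^i_{j-1}$. Obtain $\mathcal P^i_j$ by dividing each $J\in\mathcal P^i_{j-1}$ into one subinterval for each non-terminal of color $j$ whose tuple contains $J$. That non-terminal *owns* the subinterval.

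Choose lengths so that the parts of $\mathcal P^i_q$ have length one. Since $q$ is fixed, the construction has polynomial size. Each non-terminal owns $q^2$ intervals, all on different lines.

*The network.* Let $m$ be the number of non-terminals. Line $i$ has terminals $t^i_0,\dots,t^i_{L_i}$, with $m$ parallel edges between consecutive ones. Identify the last terminals of all lines into one terminal $z$, and join every non-terminal to $z$.

For each interval $[a,b)$ of line $i$, with owner $v$, add:

- an *optional* edge $vt^i_a$;
- a new terminal $s$, adjacent only to $v$ and $t^i_b$, with requirement 2 to $z$.

For $0\le h<L_i$, let $n^i_h$ count the owned intervals $[a,b)$ of line $i$ with $b\le h$. Require connectivity $m+n^i_h+1$ between $t^i_h$ and $t^i_{h+1}$. Every non-terminal has bound $B=q^2+2q$.

Call an interval *chosen* if its optional edge is present. A feasible subgraph contains both edges at every terminal $s$. Its chosen intervals also cover every line. For if $[h,h+1)$ were uncovered on line $i$, we could separate $t^i_h$ from $t^i_{h+1}$ by deleting the $m$ edges between them and the $n^i_h$ owners just counted.

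Conversely, suppose all non-optional edges are present and the chosen intervals cover every line. Each $s$ has one path to $z$ through its non-terminal and another along its line. The pair $t^i_h,t^i_{h+1}$ has $m$ direct edges. It has one further path through each of the $n^i_h$ owners, and one through the owner of a chosen interval containing $[h,h+1)$. Each of these paths goes backwards along the line from $t^i_h$, through the owner to $z$, and backwards to $t^i_{h+1}$. The owners are distinct and there are enough parallel edges, so the subgraph is feasible.

*The Yes case.* If $i$ has color $j$, choose all intervals of $\mathcal P^i_j$. Each non-terminal has degree at most $q^2+1+(2q-1)=B$.

*The No case.* Consider any feasible subgraph. Color $i$ with the least $j$ for which the chosen intervals in $\mathcal P^i_1,\dots,\mathcal P^i_j$ cover line $i$. Some $J_i\in\mathcal P^i_{j-1}$ is not covered by chosen intervals of the earlier partitions. Since the partitions are nested, $J_i$ is disjoint from all those intervals. Hence all its subintervals in $\mathcal P^i_j$ are chosen.

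This coloring has a monochromatic hyperedge $e$, say of color $j$. The non-terminal of color $j$ associated with $e$ and $(J_i)_{i\in e}$ has all $q^2$ of its optional edges, as well as its $q^2$ edges to the terminals $s$. Its degree is at least $2q^2$.

For large enough $q$, we have $2q^2>(2-\delta)(q^2+2q)+C$. An algorithm as in Theorem 1.4 would therefore distinguish the two cases. ∎

**Remark:** These lower bounds leave two questions open. We do not know whether the additive term in Theorem 1.1 can be made polynomial in $k$ for fixed $0<\varepsilon<1$, or whether the term $O(k)$ in Theorem 1.2 can be made constant.
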